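\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Proportional Cake Cutting with $k$ Extra Intervals Takes\\
$\Theta\bigl(n+n\log\frac{n}{k+1}\bigr)$ Randomized Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized Robertson-Webb protocols that always return an exactly proportional division among $n$ players, and that may use at most $n+k$ intervals in total, where $0\le k<n$. We show that the optimal expected number of queries is $\Theta(n+n\log\frac{n}{k+1})$.
\end{abstract}

\section{Introduction}

\subsection{Problem Description}
The cake is the interval $\mathcal C=[0,1]$, and each of $n\ge2$ players $p$ has a private nonatomic probability measure $\mu_p$ on it. A \emph{division} splits $\mathcal C$ into finitely many intervals and gives each interval to a player. It is \emph{proportional} if every player values their own intervals at $1/n$ or more in total.

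A proportional division has at least $n$ intervals, and it has exactly $n$ when every piece is connected. The randomized lower bound of Arndt, Pruhs and Tran \cite{APT} concerns this extreme case. We ask how much connectivity is needed for such a bound to hold. If a protocol may use $k$ extra intervals, or may give $k$ players disconnected pieces, how many queries does it save?

\subsection{Previous Results}
Even and Paz \cite{EvP} find a connected proportional division with $O(n\log n)$ queries. Woeginger and Sgall \cite{WS} proved that deterministic protocols for connected pieces can do no better, and Br\^anzei, Paparas and Recker \cite{BPR} related the connected problem to sorting with rank queries. The deterministic bound survives with arbitrary pieces \cite{EP11,CF}, so our question is of interest only for randomized protocols.

For randomized protocols the two ends of the range are known. Arndt, Pruhs and Tran \cite{APT} proved an $\Omega(n\log n)$ bound when all pieces are connected, and Shah \cite{Shah} removed their restrictions on the form of the queries. With disconnected pieces, Edmonds and Pruhs \cite{EP06} obtained a constant fraction of the proportional share with $O(n)$ queries. Shah \cite{Shah} recently obtained exact proportionality with $O(n)$ expected queries and $O(n)$ intervals. That protocol repeatedly overlays divisions of the whole cake, and it does not promise a connected piece to anyone. The number of intervals in the output should not be confused with the number of cut queries, which can be made linear deterministically if evaluations are free \cite{AIMP}.

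\subsection{Our Results and Organization of the Paper}
We determine the whole trade-off up to constant factors.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds whenever $1\le k+1\le cn$. Suppose that on every instance, with probability at least $2/3$, a randomized protocol gives at least $n-k$ players disjoint single intervals that they value at $1/n$ or more. Then it makes at least $cn\log\frac n{k+1}$ expected queries on some instance in which every density is a positive step function with three steps.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $0\le k<n$, there is a randomized protocol that makes $O(n+n\log\frac n{k+1})$ expected queries and always returns a proportional division with at most $n+k$ intervals.
\end{theorem}

A proportional division with $n+k$ intervals has at most $k$ disconnected pieces. Moreover, a protocol that is always proportional needs $n$ queries \cite[Proposition 6]{Shah}. This gives the following.

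\begin{corollary}
For $0\le k<n$, the optimal expected number of queries for always returning a proportional division with at most $n+k$ intervals is $\Theta(n+n\log\frac n{k+1})$. The same holds if we instead allow at most $k$ disconnected pieces.
\end{corollary}

Thus, for any fixed $\epsilon>0$, the bound of \cite{APT} persists when $n^{1-\epsilon}$ players are ignored altogether, and the bound of \cite{Shah} can be attained with only $(1+\epsilon)n$ intervals. We count only queries, and we make no effort to control the constants.

Section~\ref{sec:model} gives the model and the subroutines that we take from \cite{EvP,Shah}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Sections~\ref{sec:realize} and~\ref{sec:search} prove Theorem~\ref{thm:upper}.

\section{The Cake Cutting Model}\label{sec:model}

\subsection{The Robertson-Webb Model \cite{RW}}
An \emph{evaluation query} asks player $p$ for $\mu_p([x,y])$. A \emph{cut query} specifies $p$, $x$ and $\alpha$, and asks for the leftmost $y$ with $\mu_p([x,y])=\alpha$. Computation and uniform random reals are free. Note that a cut at a uniformly random value samples a point from a player's measure.

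From now on we rescale so that $\mu_p(\mathcal C)=n$, and each player needs value $1$. We write $x_+=\max\{x,0\}$.

\subsection{Known Subroutines}
A division of an interval $I$ \emph{respects} weights $w_p$ if each player $p$ gets at least a $w_p/\sum_q w_q$ fraction of $\mu_p(I)$. If $\mu_p(I)=0$ this is vacuous, and we let $p$ measure $I$ by length.

The Even-Paz protocol \cite{EvP} respects equal weights for $h$ players, using $h$ intervals and $O(h\log 2h)$ queries. Each of its steps splits a group into two near-halves, and gives each half a subinterval that is worth the corresponding fraction to all its members. We also use two results of Shah.

\begin{lemma}[{\cite[Algorithm 1, Lemma 12 and Section 5]{Shah}}]\label{lem:shah}
For $h$ players whose weights are within a factor $2$ of each other, a division that respects the weights and has $O(h)$ intervals can be found with $O(h)$ expected queries.
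\end{lemma}

\begin{lemma}[{\cite[Lemma 10]{Shah}}]\label{lem:combine}
Let $X,Y$ be divisions of an interval, with $e$ intervals in total, and let $0<\lambda<1$. With $O(e\log\frac1{\lambda(1-\lambda)})$ expected queries one can \emph{combine} them into a division with at most $7e$ intervals that gives each player $p$ value at least $(1-\lambda)\mu_p(X_p)+\lambda\mu_p(Y_p)$.
\end{lemma}

\section{The Lower Bound Construction}\label{sec:lower}
As in \cite{APT}, we hide a uniformly random permutation and reduce queries to questions with three answers. The argument there relies on the order of the pieces being forced, so we need different instances.

\subsection{The Instances}
Let $S=\max\{2k,\lceil\sqrt n\rceil\}$, $M=n-S$ and $W=\lfloor n/(4S)\rfloor$. Then $W\le S$. If $c$ is small, then $W$ is large and $\log W\ge\frac13\log\frac n{k+1}$.

Stretch the cake to $[0,M]$. For $1\le i\le M$, \emph{site} $i$ is the interval of length $1/(4n)$ centered at $iM/(M+1)$. Every interval of length at least $1$ contains a whole site. Cut the cake, midway between sites, into $W$ \emph{zones} with $\lfloor M/W\rfloor$ or $\lceil M/W\rceil$ sites each. Since $M/W\ge3S$, each zone is longer than $S$.

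Choose $S$ \emph{double} sites, spread as evenly as possible over the zones. A double site has two \emph{twin seats}, and every other site has one seat, so there are $n$ seats. Each zone has between $n/(2W)$ and $2n/W$ seats. At most $4S/W$ of them are twin seats, which is at most an $8S/n$ fraction.

Assign the players to the seats by a uniformly random bijection. The measure $\mu_p$ is length, plus mass $S$ spread uniformly over the site of $p$. Call an interval \emph{short} if its length is below $1$.

\begin{lemma}\label{lem:twins}
If $n-k$ players receive disjoint intervals of value at least $1$, then at least $S$ players in twin seats receive short intervals that overlap their own sites.
\end{lemma}
\begin{proof}
A short interval of value at least $1$ overlaps its owner's site in positive length, and we charge it to that site. We charge any other interval to a site that it contains. A site is charged more than once only if it is double and both of its players have short intervals, and then it is charged twice. So at least $n-k-M\ge S/2$ sites are charged twice.
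\end{proof}

\subsection{Decision Tree Argument}
A \emph{probe} names a player $p$ and a zone, and reports whether the site of $p$ is left of the zone, inside it, or right of it. In the middle case it also \emph{reveals} the seat of $p$.

Probing the zone of $x$ determines $\mu_p([0,x])$. To find $y$ with $\mu_p([0,y])=\alpha$, probe the at most two zones that meet $[\alpha-S,\alpha]$. Either $p$ is revealed, or the site is to the left and $y=\alpha-S$, or it is to the right and $y=\alpha$. Hence three probes simulate any query.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Simulate the protocol by probes. At the end, for each player with a short interval, probe the at most two zones that it meets. By Lemma~\ref{lem:twins}, at least $S$ twin seats are revealed with probability at least $2/3$.

We may generate the instance by first assigning the players to zones, and independently ordering the seats of each zone at random. The $t$'th player revealed in a zone takes its $t$'th seat. Let $r=\lfloor n/200\rfloor$, and consider the first $r$ players revealed. While at most half of a zone is revealed, its next seat is a twin with probability at most $16S/n$. If more than half is revealed, the zone has at most $16S/n$ twin seats per revealed player. So the expected number of twin seats among these players is at most $32Sr/n\le S/6$. By Markov's inequality, at least $r$ players are revealed with probability at least $2/3-1/6=1/2$.

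Now fix the seat orders and the protocol's randomness. What remains is a ternary decision tree, whose input is the assignment to zones. At most $3^Q$ of its nodes correspond to making the $r$'th revelation within $Q$ probes. Each such node fixes the zones of $r$ given players, so it is reached with probability at most $\bigl(\frac{2n/W}{n-r}\bigr)^r\le(4/W)^r$. For $Q=\frac r2\log_3(W/4)$, these probabilities sum to at most $(4/W)^{r/2}\le1/10$. Thus more than $Q$ probes are made with probability at least $2/5$. The expected number of queries is at least $\frac25(Q-2n)/3=\Omega(n\log W)$.
\end{proof}

\section{The Upper Bound: From Lists to a Division}\label{sec:realize}
Let $1/\delta=\lceil C_0n/(k+1)\rceil$ for a large absolute constant $C_0$, so that $\delta$ is as small as we need. Set
\[
\rho=\delta^5,\quad \Lambda=\ln(1/\rho),\quad d=\rho^{-2},\quad T=\rho^{-4},\quad m=\lfloor\rho^{11}n\rfloor,\quad L=n/m,\quad K=10^6.
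\]
It suffices to achieve $n+O(\delta n)$ intervals with $O(n\Lambda)$ expected queries, where the hidden constants do not depend on $C_0$. If $n<\rho^{-100}$, the Even-Paz protocol does so. We therefore assume $n\ge\rho^{-100}$.

\subsection{Configurations and Plans}
Given a partition of the cake into intervals $B_1,\dots,B_m$, called \emph{blocks}, write $v_{pj}=\mu_p(B_j)$. Let
\[
\kappa(t)=\lceil(1-4\rho)t+\rho L\rceil,\qquad\text{so that}\qquad t/2\le\kappa(t)\le t+L.
\]
A \emph{configuration} gives each block $j$ a \emph{threshold} $a_j\ge0$ and a \emph{list} of $\kappa(a_j)$ players with $v_{pj}\ge a_j$. The lists must be disjoint, and the \emph{deficit} $D=n-\sum_ja_j$ must be nonnegative. We put $b_j=a_j+L$, so $n\le\sum_jb_j\le2n$. At most $(1-3\rho)n+m\le(1-2\rho)n$ players are listed.

A \emph{plan} consists of integers $s_j\ge c_j:=\lceil\rho b_j\rceil$ with $\sum_js_j\le3\rho n$, and of at most $s_j$ \emph{guests} for each block $j$. The guests are distinct unlisted players. A guest $q$ of block $j$ must have $v_{qj}\ge a_j$, and earns the \emph{bonus}
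\[
\min\Bigl\{\frac{\rho\,(v_{qj}-a_j)}{16s_j},\ \frac14\Bigr\}.
\]
The plan is \emph{sufficient} if the bonuses sum to at least $D$. If $D=0$, the plan with $s_j=c_j$ and no guests is sufficient.

\subsection{Cutting the Blocks}
The listed players of a block will have to cede a small, exactly specified share to an outsider. The next lemma lets almost all of them keep a connected piece.

\begin{lemma}\label{lem:fraction}
Let $0<\theta\le1/2$. For $h$ players of weight $1$ and one player of weight $\theta$, a division that respects the weights and has $h+O(\sqrt h/\theta)$ intervals can be found with $O(h\log(h/\theta))$ expected queries.
\end{lemma}
\begin{proof}
We recurse on instances with $N$ players, of whom $z$ are \emph{fractional}, with weight $\theta$ or $1-\theta$, and the rest have weight $1$. Normalize so that everyone values the interval at the total weight $w^*$.

If $z=0$, run Even-Paz. If $N\le8z/\theta$, run Even-Paz on the whole interval for each of the three weight classes, and combine the results by Lemma~\ref{lem:combine}. This \emph{direct method} uses $O(N)$ intervals and $O(N\log(N/\theta))$ expected queries.

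Otherwise split $N-z$ into near-equal integers $h_1,\dots,h_4$, each at least $z/\theta$. For $i=1,\dots,4$, all remaining players mark value $h_i$ from the current left end. The $h_i$ players with the leftmost marks leave as batch $i$, taking the interval $A_i$ that ends at the last of their marks. They value $A_i$ at $h_i$ or more, and those who remain value it at $h_i$ or less. In the end there remain $z$ players and an interval $A_0$, which they value at $\omega=w^*-(N-z)$ or more. Note that $\omega\le z$ is the total fractional weight.

The number of fractional players in the batches equals the number of remaining players of weight $1$, so we can pair them up. If a player in batch $i$ has fractional weight $w$, their partner enters $A_i$ with weight $1-w$ and enters $A_0$ with weight $w$. Everyone else keeps their weight. Now $A_i$ has total weight $h_i$ and $A_0$ has total weight $\omega$. We recurse on $A_1,\dots,A_4$ and use the direct method on $A_0$.

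Only the partners need checking. A partner who values $A_i$ at $h_i-s$, where $s\ge0$, values $A_0$ at $\omega+s$ or more. Since $w/\omega\ge\theta/z\ge1/h_i$, the partner receives at least
\[
\frac{1-w}{h_i}(h_i-s)+\frac w\omega(\omega+s)=1+s\Bigl(\frac w\omega-\frac{1-w}{h_i}\Bigr)\ge1 .
\]
As $h_i\le w^*/4+1$, the recursion has depth $\log_4h+O(1)$. The calls at depth $t$ have at most $2^t$ fractional players in total, so $z$ sums to $O(\sqrt h)$ over all calls. Hence the direct method creates $O(\sqrt h/\theta)$ intervals, and the calls with $z=0$ create at most $h$. Each depth uses $O(h)$ queries for marking, and the terminal calls have $O(h)$ players in total.
\end{proof}

\begin{lemma}\label{lem:realize}
Given a configuration with $\sum_jb_j^2\le\rho^{-24}n$ and a sufficient plan, a proportional division with $n+O(\delta n)$ intervals can be found with $O(n\Lambda)$ expected queries.
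\end{lemma}
\begin{proof}
From list $j$ choose $n_j=\lfloor(1-5\rho)a_j\rfloor$ \emph{regulars} and $c_j$ \emph{helpers}, which is possible as $n_j+c_j\le\kappa(a_j)$. Let $\lambda_j=1-n_j/a_j$, or $\lambda_j=1$ if $n_j=0$. Let $r=79\rho/16$ and $\sigma_j=\lambda_j-r$. Then
\[
\sigma_j\ge\rho/16,\qquad a_j\sigma_j=(1-r)a_j-n_j\le\rho a_j/16+1\le c_j/8 .
\]
The regulars will share a $1-\lambda_j$ fraction of $B_j$, the guests and helpers will share a $\sigma_j$ fraction, and an $r$ fraction of the whole cake will cover all remaining demand.

View the fraction $\sigma_j$ as $s_j$ equal slots. Each guest holds one slot. The other slots are spread evenly over the helpers, so each holds at most $2s_j/c_j$. Credit each holder with $a_j\sigma_j/s_j$ per slot, and credit each guest also with their bonus. A player's credit is at most $1/2$, and is at most $v_{pj}\sigma_j/s_j$ per slot held. Give every player who is not a regular the \emph{demand} $1$ minus their credit. The demands lie in $[1/2,1]$, and because the plan is sufficient they sum to at most
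\[
n-\sum_j(n_j+a_j\sigma_j)-D=n-(1-r)(n-D)-D\le rn .
\]
Sufficiency also gives $D\le\rho n$, so there are $n-\sum_jn_j=O(\rho n)$ such players. Lemma~\ref{lem:shah} gives a division $Z$ of the cake, with $O(\rho n)$ intervals, in which each of them gets at least $1/r$ times their demand.

Next divide $B_j$ equally among its slots by Lemma~\ref{lem:shah}. Combine the result with the restriction of $Z$ to $B_j$ in the ratio $\sigma_j:r$, obtaining a division $Y_j$. The $Y_j$ have $O(\rho n)$ intervals in total. It remains to give each owner in $Y_j$ a $\lambda_j$ fraction of their value under $Y_j$, and each regular a $(1-\lambda_j)/n_j=1/a_j$ fraction of their value of $B_j$. Then everyone has value at least $1$.

If $n_j=0$, use $Y_j$. If $0<n_j<1/\rho$, run Even-Paz for the regulars and combine with $Y_j$. These cases create $O(m/\rho+\rho n)=O(\rho n)$ intervals.

Otherwise $\lambda_j\in[5\rho,6\rho]$. Run Even-Paz on the regulars only until every group has a size $h\in[\delta^{-4},2\delta^{-4})$, and consider a group with its interval $J$. If $Y_j$ has a boundary inside $J$, finish Even-Paz on $J$ and combine with $Y_j$ there. There are $O(\rho n)$ such groups, and they create $O(\rho n\delta^{-4})=O(\delta n)$ intervals. If $J$ has a single owner in $Y_j$, apply Lemma~\ref{lem:fraction}, giving that owner the weight $\theta=\lambda_jh/(1-\lambda_j)=\Theta(\delta)$. This creates $h+O(\delta^{-3})=h+O(\delta h)$ intervals.

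By Jensen's inequality, $\sum_jb_j\log b_j\le2n\log(\sum_jb_j^2/\sum_jb_j)=O(n\Lambda)$, which bounds the cost of the Even-Paz steps. Every combination has both weights $\Omega(\rho)$, so the other steps also cost $O(n\Lambda)$.
\end{proof}

\section{The Upper Bound: Finding the Lists}\label{sec:search}
We find a configuration with a sufficient plan by local search. Every player values the cake at $n$, so every player's block values exceed the thresholds by at least $D$ in total. We use five moves, each suited to a different way in which this excess can be distributed.

Three devices come from Shah's protocol \cite{Shah}: blocks sampled from the average measure, lists compared with a reference player, and suggestions from unlisted players (our move \textsc{Harvest}). Sampling from a player's own measure goes back to \cite{EP06}. The lists in \cite{Shah} hold a small fraction of the players, whereas ours must hold nearly all of them at once.

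\subsection{The Starting Configuration}
Cut the cake into blocks at $m-1$ independent points, each sampled from the measure of a uniformly random player. Let $\nu_j=\frac1n\sum_pv_{pj}$. The numbers $\nu_j/n$ are uniform spacings, so $\Ex\sum_j\nu_j^2\le2nL$. Thus with probability at least $0.99$ the partition is \emph{good}, meaning that $\sum_j\nu_j^2\le200nL$.

Set aside $\lfloor\rho n/2\rfloor$ disjoint, uniformly random ordered pairs of \emph{standby} players, who will never be listed. The \emph{pool} consists of the players who are neither listed nor standby. It always has at least $\rho n$ members. At most $n\nu_j/t$ players have $v_{pj}\ge t$, and a good partition has $\nu_j\le20n^{0.555}$. So on a good partition,
\begin{equation}\label{eq:size}
\text{if $t/2$ players, or a $1/d$ fraction of the pool, have $v_{pj}\ge t$, then $t+L\le n^{0.8}\le\rho^{20}n$.}
\end{equation}
In particular, $b_j\le n^{0.8}$ at all times.

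The subroutine \textsc{Fill}$(j,t,\tau)$ draws players uniformly, with replacement, from the pool as it stood at the start of the current move. It \emph{recruits} a drawn player $p$ if $v_{pj}\ge t$ and $p$ has not yet been recruited in this move. It stops, and succeeds, when it has $\kappa(t)$ recruits. It fails if this does not happen within $\tau$ draws. To \emph{commit} a successful call, we set $a_j=t$, release the list members whose value is below $t$, and top up the list with recruits. A move is \emph{small} if $t+L$ sums to at most $\rho n/(2d)$ over its calls.

\begin{lemma}\label{lem:fill}
In a small move, suppose that at least a fraction $R\ge1/d$ of the pool has $v_{pj}\ge t$. Whatever happened in earlier calls, \textsc{Fill}$(j,t,\tau)$ makes at most $2(t+L)/R$ expected draws. If $\tau\ge4(t+L)/R$, it succeeds with probability at least $1/2$.
\end{lemma}
\begin{proof}
The move recruits at most an $R/2$ fraction of the pool, so each draw yields a recruit with probability at least $R/2$. The second claim follows by Markov's inequality.
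\end{proof}

The differences between the players may be arbitrarily small, so we first measure their scale. Let $\dist(p,q)=\sum_j(v_{pj}-v_{qj})_+$. Let $H$ be the largest distance among $\rho^{-2}$ independent uniform pairs of players.

Then choose a uniform reference player $p^*$, and process the blocks in order. For block $j$, start with $t=v_{p^*j}$ and call \textsc{Fill}$(j,t,8(t+L))$ until it succeeds, treating each call as a separate move. After each failure, replace $t$ by $\bigl(t-(t+L)H/(\rho n)\bigr)_+$. Commit the successful call.

\begin{lemma}\label{lem:start}
With probability at least $0.85$, these steps use $O(n)$ queries, the partition is good, $D\le100H/\rho$, and at least $\rho^4n/8$ standby pairs have distance at least $H$.
\end{lemma}
\begin{proof}
Fix a good partition. The fraction of all pairs with distance above $H$ is at most $\rho^{3/2}$, except with probability $e^{-\rho^{-1/2}}$. The fraction with distance at least $H$ is at least $\rho^3$, except with probability $\rho$. Assume both. The number of standby pairs with distance at least $H$ then has mean at least $\rho^4n/3$. Its variance is $O(n)$, since the indicators for two pairs have covariance $O(1/n)$. Chebyshev's inequality gives the last claim except with probability $O(\rho)$.

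Call $p$ \emph{near} if $\dist(p^*,p)\le H$. Except with probability $4\sqrt\rho$, all but $\rho n/4$ players are near. Put
\[
y_j=\frac4{\rho n}\sum_{p\text{ near}}(v_{p^*j}-v_{pj})_+,\qquad\text{so that}\qquad\sum_jy_j\le4H/\rho .
\]
At most $\rho n/4$ near players have $v_{pj}<v_{p^*j}-y_j$. Hence once $t\le(v_{p^*j}-y_j)_+$, half of the pool has $v_{pj}\ge t$. From then on, each call succeeds with probability at least $1/2$, by \eqref{eq:size} and Lemma~\ref{lem:fill}.

Let $V$ be the sum of $t+L$ over all calls. For block $j$, the calls before this point contribute at most $y_j\rho n/H+v_{p^*j}+L$, and there are none if $H=0$. The later calls contribute at most $2(v_{p^*j}+L)$ in expectation. So $\Ex V\le10n$, and $V\le100n$ with probability at least $0.9$. Finally, we use $O(V+\rho^{-2}m)$ queries, and $D\le VH/(\rho n)$.
\end{proof}

\subsection{The Moves}
Thresholds will only increase. If a move would make $D\le0$, we scale back its increases so that $D=0$, trim the lists, and \emph{finish} with the plan that has no guests.

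Each block also has a \emph{floor} $f_j$, initially equal to $a_j$. The move \textsc{Slow} leaves the floors unchanged. Every other increase of $a_j$ is also added to $f_j$. Put
\[
G=\sum_j(a_j-f_j),\qquad E=n-\sum_jf_j=D+G .
\]
We will measure progress against $E$ rather than $D$. Since \textsc{Slow} costs an extra factor $\Lambda$, measuring against $D$ would only give $O(n\Lambda^2)$ queries.

\paragraph{Insertions.}
Call an entry $(q,j)$ \emph{strong} if $v_{qj}\ge a_j+b_j$. We \emph{insert} a pool player $q$ with a strong entry $(q,j)$ as follows. If some member of list $j$ has value below $a_j+b_j/2$, then $q$ replaces that member. Otherwise $q$ joins the list and $a_j$ increases by $1/(1-4\rho)$, which increases $\kappa(a_j)$ by one.

\paragraph{Descents.}
At the start of a move, group consecutive blocks into at most $2T$ \emph{leaves} $\ell$, each with $n/T\le\sum_{j\in\ell}b_j\le3n/T$. Build a balanced binary tree on the leaves. For a node $I$, let $e_q(I)=\sum_{j\in I}(v_{qj}-f_j)$, which one query determines. At the root this equals $E$. A \emph{descent} of $q$ starts at the root and repeatedly moves to a child $I$ with probability proportional to $e_q(I)_+$. It uses $O(\Lambda)$ queries. By induction, it reaches leaf $\ell$ with some probability $\pi_q(\ell)\le e_q(\ell)_+/E$.

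Split the amount $E\pi_q(\ell)$ among the blocks $j\in\ell$ in proportion to $(v_{qj}-f_j)_+$. This defines the \emph{flow} $\phi_{qj}$, which satisfies
\begin{equation}\label{eq:flow}
0\le\phi_{qj}\le(v_{qj}-f_j)_+,\qquad\sum_j\phi_{qj}=E .
\end{equation}
The subroutine \textsc{Try}$(q,\ell)$ picks block $j\in\ell$ with probability $v_{qj}/\max\{\mu_q(\ell),12n/T\}$, and picks nothing with the remaining probability. If the picked entry is strong, it inserts $q$. This takes $O(1)$ queries.

\paragraph{Bids.}
Let $w_{qj}=\min\{(v_{qj}-a_j)_+,b_j\}$ and $w_q=\sum_jw_{qj}$. If $w_q\ge E/4$, the \emph{bid} of $q$ is $x_{qj}=w_{qj}E/(4w_q)$. Otherwise $x_{qj}=\max\{\phi_{qj}/2,b_j\}$ for strong entries, and $x_{qj}=0$ for the others. A strong entry has $w_{qj}=b_j$ and $v_{qj}/2\le v_{qj}-a_j$. So in both cases,
\begin{equation}\label{eq:bid}
x_{qj}\le(v_{qj}-a_j)_+,\qquad x_{qj}\le b_j+\phi_{qj},\qquad\sum_jx_{qj}\le E .
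\end{equation}
The bid of one player can be computed with $m$ queries.

\paragraph{Ticks.}
The search proceeds in \emph{ticks}. Each tick picks one of the following five moves uniformly, and executes it with probability $1$ divided by its listed cost. All draws from the pool are uniform and independent.

\begin{enumerate}
\item \textsc{Raise} (cost $n/T$). Draw $q$ from the pool and compute its bid. Select each block with $x_{qj}>0$ independently with probability $1/T$. Stop if $b_j+x_{qj}$ sums to more than $\rho n/(2d)$ over the selected blocks. Otherwise call
\[
\textsc{Fill}\bigl(j,\ a_j+x_{qj},\ \min\{4d(b_j+x_{qj}),\ 8K(b_j+nx_{qj}/E)\}\bigr)
\]
for each selected block, and commit the successful calls.

\item \textsc{Slow} (cost $n\Lambda/T$). Select each block independently with probability $1/T$. For each selected block $j$, draw a player $q_j$ and $K$ more players from the pool. \emph{Flag} $j$ if $v_{q_jj}$ is strictly larger than $a_j$ and than all $K$ other values. Stop if $2b_j$ sums to more than $\rho n/(2d)$ over the selected blocks. Otherwise, for each flagged block put
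\[
y_j=\min\{v_{q_jj}-a_j,\ b_j,\ db_jE/n\}
\]
and call \textsc{Fill}$(j,a_j+y_j,4d(b_j+y_j))$. If $y_j$ sums to at least $E/(600T)$ over the successful calls, commit them all. Otherwise commit none.

\item \textsc{Descend} (cost $\Lambda$). Draw $q$ from the pool, run a descent of $q$ to a leaf $\ell$, and call \textsc{Try}$(q,\ell)$.

\item \textsc{Flood} (cost $n^2/(TE)$). Stop if $E\le Kn/d$. Otherwise draw a player from the pool and run their descent to a leaf $\ell$. Then, up to $Kn^2/(TE)$ times, draw $p$ from the pool as it stood at the start of the move, and call \textsc{Try}$(p,\ell)$ if $p$ is currently unlisted. Stop once the thresholds have risen by $n/T$ in total.

\item \textsc{Harvest} (cost $n$). Let $U$ be the set of all unlisted players, including the standby players. Each $q\in U$ draws $\lceil Kn/|U|\rceil$ independent blocks and evaluates them. Block $j$ is drawn with probability $(v_{qj}+L)/(2n)$, by an even mixture of $q$'s own measure and the uniform choice. If some sufficient plan has its guests among the evaluated entries, we \emph{finish} with that plan.
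\end{enumerate}

The \emph{rank} $R_{qj}$ is the fraction of pool players $p$ with $v_{pj}\ge v_{qj}$. For each $j$ and $x$, at most an $x$ fraction of the pool has $R_{qj}\le x$.

Each move makes at most a constant times its cost in expected queries. For \textsc{Raise} this follows from \eqref{eq:bid}. In \textsc{Slow}, Lemma~\ref{lem:fill} shows that a selected block costs $O(b_j\min\{d,1/R_{q_jj}\})$, whose average over $q_j$ is $O(b_j\Lambda)$. The other three moves are immediate. So a tick makes $O(1)$ expected queries.

\subsection{Progress Argument}
Throughout this subsection we assume the conclusion of Lemma~\ref{lem:start}.

\begin{lemma}\label{lem:count}
At any time, block $j$ has received at most $8b_j$ insertions. Before the search finishes, at most $600T$ \textsc{Slow} moves commit.
\end{lemma}
\begin{proof}
Consider the period in which $b_j\in[x,4x/3)$. A player $q$ inserted during it has $v_{qj}+L\ge2x$, so $v_{qj}>a_j+b_j/2$ for the rest of the period. Thus $q$ stays on the list during the period, and the period has at most $4x/3+1\le2x$ insertions. Now sum over $x=(4/3)^iL\le b_j$.

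For the second claim, let $E^*$ be the current value of $E$. Since $E$ never increases, each committed \textsc{Slow} move has added at least $E^*/(600T)$ to $G$. But $G\le E^*$.
\end{proof}

The flow is measured from the floors, but only excess above the thresholds is of use. We next show that few players lose much in between. By \eqref{eq:size}, every $y_j$ in \textsc{Slow} is at most $\rho^{18}E$. A player $p$, listed or not, becomes \emph{exceptional} if some \textsc{Slow} move starts with $w_p\le2E$ and has
\[
\sum_{j\text{ flagged}}\min\{w_{pj},\rho^{18}E\}>\frac{4E}{KT}.
\]
The flags are independent, and each has probability at most $1/(KT)$ by symmetry. So the sum has mean at most $2E/(KT)$ and variance at most $2\rho^{18}E^2/(KT)$. By Chebyshev's inequality,
\begin{equation}\label{eq:exc}
\text{one \textsc{Slow} move makes a given player exceptional with probability at most $K\rho^{14}$.}
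\end{equation}

\begin{lemma}\label{lem:persist}
A player $q$ who is not exceptional has $\sum_jx_{qj}\ge E/4$.
\end{lemma}
\begin{proof}
We may assume $w_q<E/4$. Let $\gamma=\sum_j\min\{(v_{qj}-f_j)_+,a_j-f_j\}$. Initially $\gamma=0$, and raising $a_j$ and $f_j$ together does not increase $\gamma$. When \textsc{Slow} raises $a_j$ by $y_j$, it increases $\gamma$ by at most $\min\{w_{qj},y_j\}$.

Consider an earlier committed \textsc{Slow} move, which started with the values $D'$ and $E'\ge E$. The thresholds have since risen by at most $D'\le E'$ in total, and $w_{qj}$ is $1$-Lipschitz in $a_j$. So $w_q\le2E'$ at that time. As $q$ is not exceptional, the move added at most $4E'/(KT)$ to $\gamma$, while it added at least $E'/(600T)$ to $G$. Hence $\gamma\le G/4\le E/4$.

By \eqref{eq:flow}, the entries of $q$ that are not strong carry flow at most $\gamma+w_q\le E/2$. So the strong entries carry flow at least $E/2$, and the bid is at least half of that.
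\end{proof}

\begin{lemma}\label{lem:harvest}
Let $X>0$, and let $0\le z_{qj}\le(v_{qj}-a_j)_+$ for $q\in U$. Suppose that the row sums $\sum_jz_{qj}$ are at most $X$ and average at least $\beta X$, and that each block has at most $u|U|$ nonzero entries. Suppose that
\[
\theta\le K/2,\qquad\theta(u/\beta+X/n)\le\rho/K,\qquad\theta\beta L\ge K,\qquad\theta\beta X\ge512D .
\]
Then \textsc{Harvest} finishes with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\bar z_j$ be the average of $z_{qj}$ over $U$, and let $A=\sum_j\bar z_j\ge\beta X$. Take $s_j=c_j+\lceil100\theta\bar z_j\rceil$. Then $\sum_js_j\le2\rho n+2m+100\theta X\le3\rho n$.

The sum of $b_j$ over the nonzero entries of a row averages at most $2un$. Discard the rows in which it exceeds $8un/\beta$. Also discard the entries with $z_{qj}\le\bar z_j/(4u)$. Each step lowers the average row sum by at most $A/4$. A surviving entry has $s_j\le\rho b_j+2+400\theta uz_{qj}\le2\rho(b_j+z_{qj})$. So as a guest it would earn at least
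\[
g_{qj}:=\frac{z_{qj}}{32(b_j+z_{qj})}\le\frac X{32L}.
\]
Let $N=\lceil Kn/|U|\rceil$. Randomly mark draws of surviving entries, so that each draw of $q$ gives a marked $(q,j)$ with probability exactly $\theta(b_j+z_{qj})/(N|U|)$. This is possible since $b_j+z_{qj}\le v_{qj}+L$ and $\theta\le K/2$. A player has at most $\theta(8un/\beta+X)/(\rho n)\le1/2$ expected marks. Keep each player's first marked entry. The players are independent, and the probability of keeping $(q,j)$ is between $\frac12$ and $1$ times $\theta(b_j+z_{qj})/|U|$.

Let $Y$ be the sum of $g_{qj}$ over the kept entries. Then $\Ex Y\ge\theta A/128$ and $\operatorname{Var}Y\le\frac X{32L}\Ex Y$. So $Y\ge\Ex Y/2$, except with probability $16/(\theta\beta L)\le16/K$.

Finally, drop all kept entries of any block $j$ that has more than $s_j$ of them. Given that $(q,j)$ is kept, the block has at most $\theta(ub_j+\bar z_j)\le s_j/100$ other kept entries in expectation. So $(q,j)$ is dropped with probability at most $1/100$, and we lose more than $\Ex Y/4$ with probability at most $1/25$. If neither bad event occurs, the remaining entries form a plan with total bonus at least $\theta\beta X/512\ge D$.
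\end{proof}

Define the \emph{progress} of a tick to be $1$ if it finishes the search. Otherwise it is the sum of
\begin{itemize}
\item $1/n$ for each insertion,
\item $1/T$ if a \textsc{Slow} move commits, and
\item the decrease in $E$ divided by $E\Lambda$, if the tick starts with $E>\rho^{11}H$.
\end{itemize}
Initially $E\le100H/\rho$, so the third terms sum to at most $(1+\ln(100\rho^{-12}))/\Lambda$. With Lemma~\ref{lem:count}, this shows that the total progress of the search is always $O(1)$.

\begin{lemma}\label{lem:progress}
If at most $\rho n/2$ players are exceptional, the next tick makes expected progress $\Omega(1/(n\Lambda))$.
\end{lemma}
\begin{proof}
It suffices to exhibit one move whose expected progress, divided by its cost, is $\Omega(1/(n\Lambda))$.

Suppose first that $E\le\rho^{11}H$. Let $\xi_p=\sum_j(v_{pj}-a_j)_+$. Since $\sum_j(a_j-v_{qj})_+=\xi_q-D$, we have $\dist(p,q)\le\xi_p+\xi_q$. So at least $\rho^4n/8$ standby players have $\xi_p\ge H/2$. Scale the vector $((v_{pj}-a_j)_+)_j$ of each of them to have sum $H/2$, and let all other rows be zero. Lemma~\ref{lem:harvest} applies with $X=H/2$, $\beta=\rho^4/8$, $u=1$ and $\theta=\rho^6$. So \textsc{Harvest} makes expected progress at least $1/2$.

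Now let $E>\rho^{11}H$, and put $u=\max\{1/d,E/(Kn)\}$. Call an entry of a pool player with $x_{qj}>0$
\begin{itemize}
\item \emph{rare} if $R_{qj}<u$,
\item \emph{slow} if $u\le R_{qj}<1/K$ and $x_{qj}<\min\{b_j,db_jE/n\}$, and
\item \emph{easy} otherwise.
\end{itemize}
The \emph{mass} of a type is the sum of $x_{qj}$ over its entries, divided by the size of the pool. By Lemma~\ref{lem:persist} the three masses sum to at least $E/8$, so one of them is at least $E/24$.

In Cases 1 and 2, condition on a block with an easy or slow entry being selected. Its own contribution to the smallness test is at most $2n^{0.8}$, by \eqref{eq:size}. The other selected blocks contribute at most $4n/T$ in expectation. So the move passes the test with conditional probability at least $3/4$.

\medskip\noindent\emph{Case 1: the easy mass is at least $E/24$.}
Take an easy entry, and omit the subscripts. We claim that its call in \textsc{Raise} is allowed at least $4(b+x)/R$ draws. The first term of the minimum is large enough since $R\ge1/d$. For the second term, there are three possibilities.
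\begin{itemize}
\item If $R\ge1/K$, then $(b+x)/R\le K(b+nx/E)$.
\item If $x\ge b$, then $(b+x)/R\le2x/u\le2Knx/E$.
\item If $b>x\ge dbE/n$, then $(b+x)/R\le2bd\le2nx/E$.
\end{itemize}
By Lemma~\ref{lem:fill}, the successful calls of \textsc{Raise} have total increase at least $\frac1T\cdot\frac34\cdot\frac12\cdot\frac E{24}$ in expectation. This total is at most $E$, so the expected progress is $\Omega(1/(T\Lambda))$ whether or not the move finishes.

\medskip\noindent\emph{Case 2: the slow mass is at least $E/24$.}
In \textsc{Slow}, let $Y$ be the sum of $x_{q_jj}$ over the selected blocks for which $(q_j,j)$ is slow. Then $\Ex Y\ge E/(24T)$. The terms are independent and at most $\rho^{18}E$, so $\Ex Y^2\le2(\Ex Y)^2$.

Let $Y'\le Y$ be the part of this sum that comes from successful calls. A selected block with a slow entry is flagged with probability at least $(1-1/K)^K\ge1/4$, and then $y_j\ge x_{q_jj}$. By Lemma~\ref{lem:fill}, $\Ex Y'\ge\frac14\cdot\frac34\cdot\frac12\Ex Y\ge\Ex Y/12$. The Paley-Zygmund inequality gives $Y'\ge\Ex Y/24\ge E/(576T)$ with constant probability, and in that event the move commits. So the expected progress is $\Omega(1/T)$.

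\medskip\noindent\emph{Case 3: the rare mass is at least $E/24$, and $E\le Kn/d$.}
Here $u=1/d$, and the pool is at least half of $U$. Lemma~\ref{lem:harvest} applies to the rare part of the bids with $X=E$, $\beta=1/48$ and $\theta=K/2$.

\medskip\noindent\emph{Case 4: the rare mass is at least $E/24$, and $E>Kn/d$.}
Here $u=E/(Kn)$. All averages below are over the pool at the start of the move. The sum of $b_j$ over a player's rare entries averages at most $2un\le E/48$. So by \eqref{eq:bid}, the flow on rare entries averages at least $E/48$.

Call $q$ \emph{rich} in a leaf $\ell$ if $\mu_q(\ell)\ge12n/T$. The entries of $q$ in $\ell$ that are not strong have total value at most $\sum_{j\in\ell}2b_j\le6n/T$. So \textsc{Try} inserts a rich player with probability at least $1/2$. If the descent of a random pool player ends where they are rich with probability at least $1/96$, then \textsc{Descend} makes expected progress $\Omega(1/n)$ and we are done.

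Assume otherwise. Let $F(\ell)$ be the average flow on the rare entries in $\ell$, counting only players who are not rich in $\ell$. Then $\sum_\ell F(\ell)\ge E/96$. The leaves with $F(\ell)<E/(384T)$ account for at most $E/192$ of this sum. \textsc{Flood} picks each leaf $\ell$ with probability at least $F(\ell)/E$. So with probability at least $1/192$, it picks one with $F(\ell)\ge E/(384T)$. Fix such a leaf. By \eqref{eq:flow}, the entries counted in $F(\ell)$ have average total value at least $E/(384T)$.

Until the thresholds have risen by $n/T$, we have $\sum_{j\in\ell}b_j\le4n/T$, and by Lemma~\ref{lem:count} there have been at most $32n/T$ insertions. At any such moment, two kinds of counted entries are useless.
\begin{itemize}
\item Those that are not currently strong have value at most $2b_j$ each. Being rare, they have average total value at most $8un/T=8E/(KT)$.
\item Those of players who have been inserted have average total value at most $(32n/T)(12n/T)/(\rho n)$. This is at most $E/(KT)$, since $E>K\rho^2n$.
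\end{itemize}
The rest have average total value at least $E/(800T)$. Hence each draw causes an insertion with probability at least $E/(9600n)$. The expected number of draws until the thresholds rise by $n/T$, or the search finishes, is therefore at most $(33n/T)(9600n/E)\le\frac12Kn^2/(TE)$. By Markov's inequality, \textsc{Flood} makes expected progress $\Omega(n/(TE\Lambda))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An \emph{attempt} builds the starting configuration and, unless $D=0$ already, runs ticks until the search finishes. We abandon it after $C_1n\Lambda$ ticks, after $C_2n\Lambda$ queries, if some $b_j$ exceeds $n^{0.8}$, or if it finishes with $\sum_jb_j^2>\rho^{-24}n$. Here $C_1$ and $C_2$ are absolute constants. We show that an attempt succeeds with probability at least $1/2$. The protocol repeats independent attempts until one succeeds, and then applies Lemma~\ref{lem:realize}. The queries certify a successful attempt, so the output is always correct.

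Assume the conclusion of Lemma~\ref{lem:start}, and ignore the query limit for now. The total progress is $O(1)$. So by Lemma~\ref{lem:progress}, it takes $O(n\Lambda)$ expected ticks until the search finishes or more than $\rho n/2$ players are exceptional. Choose $C_1$ so that one of these happens in time with probability at least $0.95$. The $C_1n\Lambda$ ticks execute at most $C_1T$ \textsc{Slow} moves in expectation. By \eqref{eq:exc}, the expected number of exceptional players is $O(\rho^{10}n)$, so the second outcome has probability $O(\rho)$. Since a tick makes $O(1)$ expected queries, we can choose $C_2$ so that the query limit is reached with probability at most $0.05$.

It remains to bound $\sum_jb_j^2$. We now condition only on a good partition, and we enforce the query limit. Let $t_j$ be the largest target of a successful \textsc{Fill} on block $j$, and let $I_j$ be the number of insertions into it. Then $b_j\le L+t_j+2I_j$.

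Every \textsc{Fill} has $\tau\le4d(t+L)$, and each of its draws has $v_{pj}\ge t$ with probability at most $\nu_j/(\rho t)$. So if $t\ge L+100d\nu_j/\rho$, it expects at most $t/12$ such draws and needs at least $t/2$. By the Chernoff bound, it succeeds with probability at most $2^{-t/2}$. There are $O(n\Lambda)$ calls, and $t^22^{-t/2}=O(1)$. Hence
\[
\Ex\sum_jt_j^2\le\sum_j(L+100d\nu_j/\rho)^2+O(n\Lambda).
\]
Each player drawn for a \textsc{Try} leads to an insertion into block $j$ with probability at most $T\nu_j/(\rho n)$. Each \textsc{Descend} or \textsc{Flood} move draws at most $Kdn/T\le n$ such players. Counting every such draw as a query, as the costs above already do, $I_j$ is dominated by a binomial variable with mean $C_2\Lambda T\nu_j/\rho\le\rho^{-6}\nu_j$. Altogether,
\[
\Ex\sum_jb_j^2=O\Bigl(mL^2+\rho^{-12}\sum_j\nu_j^2+\rho^{-6}n+n\Lambda\Bigr)=O(\rho^{-23}n).
\]
So the last test fails with probability $O(\rho)$, and an attempt succeeds with probability at least $0.85-0.05-0.05-O(\rho)\ge1/2$.
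\end{proof}

\end{document}
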